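\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\nn}{nn}
\DeclareMathOperator{\loc}{loc}
\DeclareMathOperator{\Eval}{Eval}

\title{Dimension Free Stencils for Manifold Free Riemannian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manifold free Riemannian optimization minimizes a cost over a $d$-dimensional
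submanifold of $\R^D$ that is known only through samples with fill distance
$h$. Its geometric components come from local polynomial fits of degree $m$,
and each fit reads at least $\binom{m+d}{d}$ samples. We ask how many samples
this accuracy really requires. We show that for every $\kappa>0$, a $C^{m+1}$
function can be evaluated with error $O(h^{m+1-\kappa})$ from a number of
scattered samples that depends on $m$ and $\kappa$ but not on $d$. In high
dimension the optimal number is $\log_2(1/\kappa)+O(1)$ for $m=1$,
$\Theta(1/\kappa)$ for $m=2$, and $(1/\kappa)^{\Theta(m)}$ for larger $m$. The
full order $h^{m+1}$ corresponds to $1/\kappa=\log_2(1/h)$. The upper bounds
hold for every sample set. The lower bounds hold on a quasi-uniform set,
against all deterministic adaptive algorithms. As a consequence we obtain a
manifold free gradient method that reaches gradient norm
$O(\sqrt d\,h^{m-\kappa})$ with $O(d)$ nearest-neighbor queries, $O(d)$ cost
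evaluations and $O(Dd^2)$ further operations per iteration, for every $m$.
\end{abstract}

\section{Introduction}

In a number of applications the feasible set of an optimization problem is a
manifold that is described by examples rather than by equations. Consider the
problem
\begin{equation}\label{eq:problem}
\min_{x\in\M}f(x),
\end{equation}
where $\M$ is a closed $d$-dimensional submanifold of $\R^D$, and all that we
know about $\M$ is its dimension and a finite set $S\subset\M$ with fill
distance $h$. We treat two scenarios. In the \emph{first-order scenario} the
Euclidean gradient $\nabla f$ is available. In the \emph{zeroth-order
scenario} $f$ can be evaluated only at points of $S$.

Shustin, Avron and Sober \cite{SAS} proposed a method for
Problem~\eqref{eq:problem}, MMLS-RO, that builds retractions, tangent spaces
and gradients from the Manifold Moving Least-Squares (MMLS) projection
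\cite{SL,SAL}. With polynomials of degree $m$, points are accurate to order
$h^{m+1}$ and gradients to order $h^m$. Every component requires a
least-squares fit in $d$ variables. The fit reads at least $\binom{m+d}{d}$
samples and costs $O(Dd^m+d^{3m})$ operations. For $d=50$ and $m=4$, one
zeroth-order gradient thus needs more than $300{,}000$ values of $f$.

If $f$ could be evaluated anywhere on a known manifold, $md+1$ values along
coordinate curves would give a gradient of the same order. A scattered set has
no such alignments. This raises the question studied here:
\begin{quote}
\emph{How many of the samples must a manifold free method read in order to be
as accurate as a fit of degree $m$? Is $d^m$ the price of being confined to a
scattered set?}
\end{quote}
It is not. For example, $N$ samples suffice to evaluate a $C^2$ function with
error $O(h^{2-2^{1-N}})$ in every dimension, and this exponent is the best
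possible as $d\to\infty$. Five samples give order $31/16$, although for large
$d$ they are far too few to determine even a linear function.

The idea is as follows. To evaluate $F$ at $y$, start from a sample $y_0$
within distance $h$. What is missing concerns only the line through $y_0$ and
$y$, so it can be recovered by univariate interpolation from $m$ further points
on that line. These points are not samples either. However, if they are far
from $y_0$ then their interpolation weights are small, and their values are
needed only to a lower accuracy. We obtain those values recursively. The
permitted loss of accuracy grows doubly exponentially with the depth, so the
recursion is short.

\begin{rem}[What is counted]
We count cost evaluations, nearest-neighbor queries to $S$, and all other
arithmetic. We do not count the time needed to answer a query. The set $S$
still has at least of the order of $h^{-d}$ points; our results concern how
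much of it is read. They matter most when $f$ is expensive, or when $S$ is
given by a rounding routine rather than a list. As in the analysis of
\cite{SAS}, the samples are noiseless.
\end{rem}

\subsection{Contributions}

We write the target error as $Uh^{m+1}$, where $U\ge2$ is called the
\emph{slack}, and we put
\begin{equation}\label{eq:Lambda}
\Lambda=\max\{1,\ \log(1/h)/\log U\}.
\end{equation}
Order $m+1-\kappa$ corresponds to $\Lambda=1/\kappa$, and the full order to
$\Lambda=\log_2(1/h)$. Our results are the following.
\begin{itemize}
\item We construct stable linear formulas (stencils) with error $O(Uh^{m+1})$
on arbitrary scattered sets. Their size $N$ is $1+\lceil\log_2\Lambda\rceil$
for $m=1$, $O(\Lambda)$ for $m=2$, and $O(\Lambda^{\gamma_m})$ with
$\gamma_m\le3m+2$ in general. No constant depends on the dimension
(Theorem~\ref{thm:stencil}).
\item In both scenarios, we compute the components of MMLS-RO from $O(dN)$
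samples (Lemma~\ref{lem:components}). The resulting gradient method needs
$O(\varepsilon^{-2})$ iterations to reach any gradient norm
$\varepsilon\ge C\sqrt d\,Uh^m$. Under a Polyak--\L ojasiewicz inequality, the
whole run down to order $h^m$ takes $d\cdot\mathrm{polylog}(1/h)$ cost
evaluations (Theorem~\ref{thm:main}), and $d-1$ are necessary
(Remark~\ref{rem:d}).
\item In high dimension, every deterministic algorithm that evaluates $f$ with
error $Uh^{m+1}$ needs $\log_2\Lambda-O(1)$ samples for $m=1$,
$\Omega(\Lambda)$ for $m=2$, and $\Omega(\Lambda^{\beta_m})$ with
$\beta_m\ge(m-1)\log2$ in general (Theorem~\ref{thm:lower}). Thus our stencil
sizes are optimal for $m=1,2$. For $m\ge3$ we determine the exponent only up to
an absolute constant factor.
\end{itemize}

\subsection{Related Work}

\paragraph{Riemannian Optimization.}
Our setting and the formula for the approximate gradient come from \cite{SAS},
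and our descent argument follows \cite{BAC}. Later methods for unknown
manifolds use local PCA with a normal correction \cite{HKT}, learned score
functions \cite{KSSHD}, or locally refined graphs \cite{MM}. They do not address
the number of samples needed for high-order components. On known manifolds,
finite differences give a gradient from $d+1$ cost values \cite{TMG}, but the
method must be free to choose where it evaluates.

\paragraph{Manifold Learning and Scattered Data Approximation.}
High-order estimators of manifolds and tangent spaces fit full polynomials in
$d$ variables \cite{SL,SAL,AL}. In flat space the corresponding tool is local
polynomial reproduction \cite{Wendland}, and sparse formulas are sought among
those that are exact on polynomials \cite{DSmin}. On nodes in general position,
exactness of degree $m$ needs $\binom{m+d}{d}$ nodes. The closest work to our
question is that of Davydov and Schaback \cite{DSopt}. They prove that if a
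fixed node pattern is scaled by $h$, then its order of convergence is limited by
its order of polynomial exactness. Our stencils avoid this limit because their
nodes lie at many scales between $h$ and $\sqrt h$. Fefferman's extension
operators of bounded depth \cite{Fef} use boundedly many data per evaluation,
with a bound that depends on the dimension. We know of no earlier high-order
formula on general scattered sets whose size is independent of the dimension.

Several of our ingredients have precedents. Stencils much wider than $h$ are
used to resolve directions in monotone meshfree schemes \cite{Froese}.
Magnifying a residual and approximating it again gives geometric convergence in
the approximate Carath\'eodory problem \cite{MLVW}. Recursively boosting a
coarse net at polylogarithmic cost is the principle of the Solovay--Kitaev
algorithm \cite{DN}. The reduction of adaptive algorithms to linear formulas in
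Section~\ref{sec:lower} is due to Smolyak and Bakhvalov; see \cite{NW}.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and for the induced norms of linear
and multilinear maps, $\|\cdot\|_*$ for the nuclear norm, and $B_r(x)$ for an
open ball. A \emph{frame} is a $D\times d$ matrix with orthonormal columns. The
positive constants $c,C$ may change from line to line. They depend only on $m$
and on the parameters $\tau,L$ below, and never on $d$, $D$, $h$ or $U$.

\subsection{Riemannian Optimization}

Let $\Pi_p$ be the orthogonal projection onto the tangent space $T_p\M$. The
Riemannian gradient is $\grad f(p)=\Pi_p\nabla f(p)$. If $\varphi$ is a local
parametrization of $\M$, $p=\varphi(u)$ and $A=\D\varphi(u)$, then
\begin{equation}\label{eq:grad}
\Pi_p=A(A^\T A)^{-1}A^\T,\qquad
\grad f(p)=A(A^\T A)^{-1}\nabla(f\circ\varphi)(u).
\end{equation}
A gradient step moves along $-\grad f(p)$ and then returns to $\M$ by a
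retraction, for example the nearest-point projection $\pi$. The \emph{reach} of
$\M$ is the largest $r$ such that $\pi(z)$ is unique whenever $\dist(z,\M)<r$.
The vector $z-\pi(z)$ is normal to $\M$ at $\pi(z)$.

\subsection{Local Coordinates and Samples}

MMLS first finds a plane close to a tangent plane, and then fits a polynomial to
the parametrization of $\M$ over that plane. We keep this two-step structure
and change how each step is carried out. Fix $m\ge1$, $\tau\in(0,1]$ and
$L\ge1$.

\begin{assumption}[Manifold and samples]\label{as:M}
$\M$ is a closed $C^{m+1}$ submanifold with reach at least $\tau$. For every
$q\in\M$ and every frame $E$ with $\|(I-\Pi_q)E\|\le1/2$, there is a $C^{m+1}$
map $\varphi:B_\tau(0)\subset\R^d\to\M$ whose image contains
$\M\cap B_\tau(q)$, with
\[
E^\T(\varphi(u)-q)=u,\qquad \|\D^j\varphi\|\le L\quad(1\le j\le m+1).
\]
Every point of $\M$ is within distance $h$ of the finite set $S\subset\M$.
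\end{assumption}

By compactness and the inverse function theorem, every closed $C^{m+1}$
submanifold qualifies for some $\tau$ and $L$. We do not require the samples to
be separated. We write $\nn(z)$ for a point of $S$ nearest to $z$.

\begin{assumption}[Cost function]\label{as:f}
On a convex open set that contains the $\tau$-neighborhood of $\M$, we have
$\|\D^jf\|\le L$ for $j=1,2$. In the zeroth-order scenario $f$ is $C^{m+1}$ and
this bound holds for $1\le j\le m+1$.
\end{assumption}

The following standard facts are proved in Appendix~\ref{app:geom}.

\begin{lemma}[Basic estimates]\label{lem:geom}
Under Assumption~\ref{as:M}, for all $p,p'\in\M$:
\begin{enumerate}
\item[(a)] $\|(I-\Pi_p)(p'-p)\|\le\|p'-p\|^2/(2\tau)$;
\item[(b)] $\|\Pi_p-\Pi_{p'}\|\le(L/\tau)\|p-p'\|$;
\item[(c)] $\dist(p+\xi,\M)\le L\|\xi\|^2/2$ if $\xi\in T_p\M$ and
$\|\xi\|<\tau$;
\item[(d)] $\|\nn(z)-\pi(z)\|\le\sqrt3\,h$ if $\dist(z,\M)\le\tau/2$.
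\end{enumerate}
\end{lemma}

\section{Sparse-Stencil Riemannian Optimization (SS-RO)}

In this section we construct the stencils in $\R^d$, and then use them in place
of the polynomial fit of MMLS.

\subsection{The Stencils}

\begin{defn}[Locator]
Let $\Omega\subset\R^d$ be open and convex, and let $X,B\subset\Omega$. An
\emph{$h$-locator} on $B$ is a map $\loc:B\to X$ with $\|\loc(y)-y\|\le h$ for
all $y\in B$.
\end{defn}

Let $s_m\in[0,1)$ be the solution of $\sum_{j=1}^m(j(j+1))^{-s}=1$, and put
$\gamma_m=s_m/(1-s_m)$. For instance $\gamma_3\approx3.14$, and always
$\gamma_m\le3m+2$ (Appendix~\ref{app:gamma}). For a $C^{m+1}$ map $F$ on
$\Omega$, let $|F|=\max_{1\le j\le m+1}\sup_\Omega\|\D^jF\|$.

\begin{thm}[Dimension free stencils]\label{thm:stencil}
For each $m\ge1$ there is a constant $C_m$ with the following property. Let
$0<h\le1/2$ and $U\ge2$, and let $\loc$ be an $h$-locator on
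$B_{C_m\sqrt h}(y)$. With at most
\begin{equation}\label{eq:N}
N_m(\Lambda)=
\begin{cases}
1+\lceil\log_2\Lambda\rceil,&m=1,\\
28\Lambda,&m=2,\\
C_m\Lambda^{\gamma_m},&m\ge3
\end{cases}
\end{equation}
calls to $\loc$, one can compute weights $w_i$ for the returned points $x_i$
such that $\sum_i|w_i|\le3$ and
\[
\Big\|F(y)-\sum_iw_iF(x_i)\Big\|\le C_m|F|\,Uh^{m+1}
\]
for every $C^{m+1}$ map $F$ from $\Omega$ to a Euclidean space.
\end{thm}

The stencil for $m\ne2$ is given by Algorithm~\ref{alg:eval}. Its parameters
are
\[
\Theta=2^{m+1},\qquad a_0=1,\qquad a_j=(j(j+1))^{1-s_m},\qquad
k_j=\sum_{i=1}^j\frac{a_i-a_{i-1}}{i}\qquad(1\le j\le m).
\]
The $m$ auxiliary points lie at different scales. This is what keeps the
exponent $\gamma_m$ linear in $m$.

\begin{algorithm}[ht]
\caption{$\Eval(y,U)$: recursive approximation of $F(y)$.}\label{alg:eval}
\begin{algorithmic}[1]
\STATE \textbf{Set} $y_0=\loc(y)$. \textbf{If} $U\ge h^{-m}$, \textbf{return}
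$F(y_0)$.
\STATE \textbf{Set} $V=\min\{U,h^{-1/2}\}$, $K_0=0$, and
$K_j=j\Theta V^{k_j}$ for $1\le j\le m$.
\STATE \textbf{Compute} the Lagrange weights
$\lambda_j=\prod_{i\ne j}(1-K_i)/(K_j-K_i)$, where $0\le i,j\le m$.
\STATE \textbf{Return} $\lambda_0F(y_0)+\sum_{j=1}^m\lambda_j
\Eval\big(y_0+K_j(y-y_0),\ UV^{a_j-1}\big)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:stencil}]
By testing against unit vectors and scaling, we may assume that $F$ is scalar
and $|F|\le1$. The case $m=2$ is in Appendix~\ref{app:two}. For the other cases
we analyze Algorithm~\ref{alg:eval}, whose nodes and weights do not depend on
$F$.

\emph{Parameters.} We have $1<a_1<\dots<a_m$ and $0<k_1<\dots<k_m$. The
definition of $s_m$ gives
\begin{equation}\label{eq:a}
\sum_{j=1}^m\frac{a_j}{j(j+1)}=1,\qquad\sum_{j=1}^ma_j^{-\gamma_m}=1.
\end{equation}
Moreover,
\begin{equation}\label{eq:k}
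jk_j-\sum_{1\le i<j}k_i=a_j-1,\qquad\sum_{j=1}^mk_j=1.
\end{equation}
The first identity follows by induction from $j(k_j-k_{j-1})=a_j-a_{j-1}$. The
second follows from summation by parts:
\[
\sum_jk_j=\sum_{i=1}^m\frac{m+1-i}{i}(a_i-a_{i-1})
=(m+1)\sum_{i=1}^m\frac{a_i}{i(i+1)}-m=1.
\]

\emph{Weights.} For $1\le i<j$ we have
$K_i/(K_j-K_i)\le\frac{i}{j-i}V^{k_i-k_j}$. For $i>j\ge1$ we have
$K_i/(K_i-K_j)\le\frac{i}{i-j}$. The factor $i=0$ in $\lambda_j$ is $1/K_j$.
Multiplying these bounds and using Eq.~\eqref{eq:k} gives
$|\lambda_j|\le\binom mj\Theta^{-1}V^{1-a_j}$ for $j\ge1$. Hence
\begin{equation}\label{eq:weights}
\sum_{j=1}^m|\lambda_j|V^{a_j-1}\le\tfrac12.
\end{equation}
Since the $\lambda_j$ sum to one, $|\lambda_0|\le3/2$.

\emph{Size.} Call a node of the recursion tree \emph{early} if its slack is
less than $h^{-1/2}$, and \emph{late} otherwise. Below a late node, each
generation multiplies the slack by at least $h^{-(a_1-1)/2}$. So the subtree of
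a late node has depth and size bounded in terms of $m$. An early node with
slack $U'$ has $m$ children, with slacks $(U')^{a_j}$.

If $m=1$ then $a_1=2$ and the tree is a path. A late node is either a leaf or
the parent of a leaf. The path therefore has as many edges as it takes squarings
to bring $U$ to at least $1/h$, namely $\lceil\log_2\Lambda\rceil$.

If $m\ge2$ and the root is early, give a node with slack $U'$ the mass
$(\log U')^{-\gamma_m}$. By Eq.~\eqref{eq:a}, the mass of an early node is the
total mass of its children. Hence the late children of early nodes have total
mass $(\log U)^{-\gamma_m}$. Each of them has $\log U'\le a_m\log(1/h)$, so
there are at most $(a_m\Lambda)^{\gamma_m}$ of them. The early nodes are fewer,
because each has at least two children. This proves Eq.~\eqref{eq:N}.

\emph{Radius.} The target of a child is within $m\Theta Vh$ of the target of its
parent. Along a branch, the values $V$ of the early nodes grow by a factor of at
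least $2^{a_1-1}$ per generation and stay below $h^{-1/2}$. The branch has
boundedly many late nodes. So all targets lie in $B_{C_m\sqrt h}(y)$.

\emph{Error.} We show by induction from the leaves that $\Eval(y,U)$ has error
at most $\Theta^mUh^{m+1}$ and total absolute weight at most $3$. At a leaf the
error is at most $h\le Uh^{m+1}$. At any other node, interpolate
$t\mapsto F(y_0+t(y-y_0))$ at $K_0,\dots,K_m$ and evaluate at $t=1$. The
remainder is at most
\[
\frac{h^{m+1}}{(m+1)!}\prod_{j=1}^mK_j=\frac{\Theta^mV}{m+1}h^{m+1}
\le\tfrac12\Theta^mUh^{m+1}.
\]
By Eq.~\eqref{eq:weights} and the induction hypothesis, the errors of the
children contribute at most another $\frac12\Theta^mUh^{m+1}$. The total
absolute weight is at most $\frac32+\frac12\cdot3=3$.
\end{proof}

\subsection{The Riemannian Components and a Gradient Algorithm}

To use Theorem~\ref{thm:stencil} on $\M$ we need a coordinate plane and a
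locator. Algorithm~\ref{alg:local} gets both from nearest-neighbor queries. It
refines a rough frame $E^-$, which in an iterative method is the frame of the
previous step. Call the pair $(z,E^-)$ \emph{admissible} if
\[
\dist(z,\M)\le\tau/2\qquad\text{and}\qquad\|(I-\Pi_{\pi(z)})E^-\|\le1/4.
\]
Let $e_1,\dots,e_d$ be the standard basis of $\R^d$. Let
$\zeta_0,\dots,\zeta_m$ satisfy $\sum_j\zeta_jP(j)=P'(0)$ for all univariate
polynomials $P$ of degree at most $m$. In the rest of this section and in
Section~\ref{sec:conv} we write
\[
N=N_m(\Lambda),\qquad\delta=\sqrt d\,Uh^m.
\]

\begin{algorithm}[ht]
\caption{SS-RO components at $(z,E^-)$.}\label{alg:local}
\begin{algorithmic}[1]
\STATE \textbf{Set} $q=\nn(z)$ and $\sigma=16\sqrt d\,h$.
\STATE \textbf{Form} the matrix $Y$ with columns
$(\nn(q+\sigma E^-e_i)-q)/\sigma$, and a frame $E$ with the same range.
\STATE \textbf{Define} $\loc(u)=E^\T(\nn(q+Eu)-q)$. For a target $u$, compute
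the stencil of Theorem~\ref{thm:stencil} with $2h$ in place of $h$. Let
$\widehat\varphi(u)$ be the weighted sum of the samples found, and
$\widehat f(u)$ the weighted sum of their costs.
\STATE \textbf{Set} $u_*=E^\T(z-q)$ and $x=\widehat\varphi(u_*)$.
\STATE \textbf{Form} the matrix $J$ with columns
$h^{-1}\sum_{j=0}^m\zeta_j\widehat\varphi(u_*+jhe_i)$.
\STATE \textbf{Set} $v=J^\T\nabla f(x)$ (first-order scenario), or
$v_i=h^{-1}\sum_{j=0}^m\zeta_j\widehat f(u_*+jhe_i)$ (zeroth-order scenario).
\STATE \textbf{Return} $x$, $E$, $J$ and $g=J(J^\T J)^{-1}v$.
\end{algorithmic}
\end{algorithm}

The outputs play the same roles as in \cite{SAS}. The point $x$ is the
approximate retraction, the range of $J$ is the approximate tangent space, and
$g$ is the approximate Riemannian gradient. The projection
$\widetilde\Pi=J(J^\T J)^{-1}J^\T$ provides the vector transport.

\begin{lemma}[Accuracy and cost of the components]\label{lem:components}
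Let Assumptions~\ref{as:M} and~\ref{as:f} hold, let $h\le cd^{-2}$ and
$\delta\le c$, and let $(z,E^-)$ be admissible. Then there is $p\in\M$ such that
\begin{gather*}
\|p-\pi(z)\|\le C\sqrt h\,\dist(z,\M),\qquad\|(I-\Pi_p)E\|\le C\sqrt h,\\
\|x-p\|\le CUh^{m+1},\qquad\|\widetilde\Pi-\Pi_p\|\le C\delta,\qquad
\|g-\grad f(p)\|\le C\delta.
\end{gather*}
Algorithm~\ref{alg:local} makes at most $1+d+(1+md)N$ nearest-neighbor queries.
It evaluates either $\nabla f$ once or $f$ at no more than $(1+md)N$ samples,
and it performs $O(Nd^2(D+N))$ further operations.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:geom} throughout.

\emph{The frame.} Since $\|q-\pi(z)\|\le2h$, we have
$\|(I-\Pi_q)E^-\|\le1/2$. Let $z_i=q+\sigma E^-e_i$. Then
$\|\pi(z_i)-z_i\|\le\sigma$ and $\|\pi(z_i)-q\|\le2\sigma$. The vector
$\pi(z_i)-z_i$ is normal at $\pi(z_i)$, so its projection onto $T_q\M$ has norm
at most $C\sigma^2$. Also $\|\nn(z_i)-\pi(z_i)\|\le2h$, and so
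$\|\nn(z_i)-q\|\le3\sigma$. Bounding operator norms by Frobenius norms gives
\begin{equation}\label{eq:frame}
\|\Pi_qY-\Pi_qE^-\|\le\sqrt d\,(2h/\sigma+C\sigma),\qquad
\|(I-\Pi_q)Y\|\le C\sqrt d\,\sigma.
\end{equation}
The first bound is $1/8+Cdh\le1/4$. The singular values of $\Pi_qE^-$ are at
least $\sqrt3/2$, so those of $Y$ are at least $1/2$. Therefore
\[
\|(I-\Pi_q)E\|\le Cdh\le\sqrt h.
\]
Let $\varphi$ be the parametrization that Assumption~\ref{as:M} associates with
$q$ and $E$.

\emph{The base point.} We have $\pi(z)=\varphi(u')$ for $u'=E^\T(\pi(z)-q)$, and
$\|u'\|\le2h$. Moreover
\[
\|u_*-u'\|=\|E^\T(I-\Pi_{\pi(z)})(z-\pi(z))\|\le2\sqrt h\,\dist(z,\M).
\]
Hence $\|u_*\|\le2\sqrt h$, and $p=\varphi(u_*)$ satisfies the first two
estimates of the lemma.

\emph{The locator.} The stencils need a locator on a ball $\|u\|\le C\sqrt h$.
For such $u$, put $z'=q+Eu$ and $p'=\pi(z')$. Then $\|p'-q\|\le2\|u\|$, so
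$\|(I-\Pi_{p'})E\|\le C\sqrt h$. Since $z'-p'$ is normal at $p'$,
\[
\|z'-p'\|\le\|(I-\Pi_{p'})Eu\|+\|(I-\Pi_{p'})(q-p')\|\le Ch,
\qquad\|E^\T(z'-p')\|\le Ch^{3/2}.
\]
Thus $\|\loc(u)-u\|=\|E^\T(\nn(z')-z')\|\le\sqrt3\,h+Ch^{3/2}\le2h$. The sample
$\nn(z')$ lies in $B_\tau(q)$, so it equals $\varphi(\loc(u))$.

\emph{The errors.} Theorem~\ref{thm:stencil} now shows that $\widehat\varphi$ is
within $CUh^{m+1}$ of $\varphi$ at all the targets used. In the zeroth-order
scenario the same holds for $\widehat f$ and $f\circ\varphi$, because
$|f\circ\varphi|\le C$ by the chain rule. Each difference quotient then has
error $CUh^m$, by Taylor's theorem. With $A=\D\varphi(u_*)$ we obtain
\[
\|J-A\|\le C\delta,\qquad\|v-\nabla(f\circ\varphi)(u_*)\|\le C\delta.
\]
In the first-order scenario the second bound follows from the first and from
$\|x-p\|\le C\delta$. Since $E^\T A=I$, the singular values of $A$ lie in
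$[1,L]$, and those of $J$ lie in $[1/2,2L]$. Hence
$\|(J^\T J)^{-1}-(A^\T A)^{-1}\|\le4\|J^\T J-A^\T A\|\le C\delta$. The last two
estimates of the lemma follow from Eq.~\eqref{eq:grad}.

\emph{The cost.} The frame costs $O(Dd^2)$ operations. There are $1+md$
stencils, each with at most $N$ calls to $\loc$, and a call costs $O(Dd)$
operations. For $m=2$ each stencil takes $O(dN^2)$ more
(Appendix~\ref{app:two}).
\end{proof}

Table~\ref{tab:cost} compares the costs with those of MMLS-RO, and
Algorithm~\ref{alg:gd} is the resulting gradient method.

\begin{table}[ht]
\caption{Cost of the components. For $U=h^{-\kappa}$, the number $N$ depends
only on $m$ and $\kappa$.}\label{tab:cost}
\centering\small
\begin{tabular}{|l|c|c|}
\hline
\textbf{Component}&\textbf{Samples read}&\textbf{Operations}\\
\hline\hline
One MMLS fit, needed by every component in \cite{SAS}&at least
$\binom{m+d}{d}$&$O(Dd^m+d^{3m})$\\
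\hline
SS-RO coordinate plane&$d+1$&$O(Dd^2)$\\
SS-RO retraction and cost value, given the plane&$N$&$O(Nd(D+N))$\\
SS-RO tangent space, transport and gradient&$O(dN)$&$O(Nd^2(D+N))$\\
\hline
\end{tabular}
\end{table}

\begin{algorithm}[ht]
\caption{SS-RO gradient descent.}\label{alg:gd}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an admissible pair $(z_0,E_{-1})$, a slack $U$, a
step-size $\alpha$, and a tolerance $\varepsilon$.
\FOR{$i=0,1,2,\dots$}
\STATE \textbf{Compute} $x_i,E_i,g_i$ by Algorithm~\ref{alg:local} at
$(z_i,E_{i-1})$.
\STATE \textbf{If} $\|g_i\|\le\varepsilon$, \textbf{return} $x_i$.
\textbf{Otherwise set} $z_{i+1}=x_i-\alpha g_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{rem}[The initial frame]
The frame $E_{-1}$ is needed only once and requires no cost evaluations. If
$h\le c/D$, it can be found with $D$ queries. At a sample $q$, form $Y$ with
$I_D$ in place of $E^-$ and with $\sigma=\sqrt h$. The proof of
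Eq.~\eqref{eq:frame} gives $\|Y-\Pi_q\|\le C\sqrt{Dh}$, so $q$ and the leading
$d$ left singular vectors of $Y$ form an admissible pair.
\end{rem}

\section{Convergence Analysis of SS-RO Gradient Algorithm}\label{sec:conv}

Our stencils depend discontinuously on the target, so they define no smooth
approximating manifold. We therefore follow the points of $\M$ provided by
Lemma~\ref{lem:components}. We first treat a generic inexact method and then
specialize. Let $f^\star=\min_\M f$.

\subsection{Analysis for Generic Inexact Components}

\begin{thm}[Inexact gradient descent]\label{thm:generic}
Let Assumptions~\ref{as:M} and~\ref{as:f} hold. Let $A\ge1$,
$0<\alpha\le\tau/(8AL)$ and $\varepsilon\ge16A\delta$. Suppose that the points
$p_i\in\M$, their gradients $G_i=\grad f(p_i)$, and the vectors $g_i$ satisfy
\begin{equation}\label{eq:inexact}
\|g_i-G_i\|\le A\delta,\qquad
\|p_{i+1}-p_i+\alpha G_i\|\le A\alpha(\delta+\alpha\|G_i\|^2).
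\end{equation}
Let $T$ be the first index with $\|g_T\|\le\varepsilon$, and let
$\Delta=f(p_0)-f^\star$. Then
\begin{equation}\label{eq:T}
T\le\frac{8\Delta}{\alpha\varepsilon^2},\qquad\|G_T\|\le2\varepsilon,\qquad
f(p_T)\le f(p_0).
\end{equation}
If in addition the Polyak--\L ojasiewicz inequality
$\|\grad f\|^2\ge\mu(f-f^\star)$ holds on $\{p\in\M:f(p)\le f(p_0)\}$ for some
$\mu>0$, then
\begin{equation}\label{eq:PL}
T\le1+\frac{2}{\alpha\mu}\log\max\Big\{1,\frac{8\Delta}{\alpha\varepsilon^2}\Big\}.
\end{equation}
\end{thm}

\begin{proof}
Taylor's theorem and Lemma~\ref{lem:geom}(a) give, for $p,p'\in\M$,
\[
f(p')\le f(p)+\langle\grad f(p),p'-p\rangle+(L/\tau)\|p'-p\|^2.
\]
For $i<T$ we have $\|G_i\|\ge\varepsilon/2\ge8A\delta$, and also $\|G_i\|\le L$.
So the second bound in Eq.~\eqref{eq:inexact} is at most $\alpha\|G_i\|/4$.
Therefore
\[
f(p_i)-f(p_{i+1})\ge\Big(\frac34\alpha-\frac{2L}{\tau}\alpha^2\Big)\|G_i\|^2
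\ge\frac\alpha2\|G_i\|^2\ge\frac{\alpha\varepsilon^2}{8}.
\]
Summing over $i<T$ bounds $T$ and $f(p_T)$, and
$\|G_T\|\le\varepsilon+A\delta$. Under the additional hypothesis, each step
multiplies $f(p_i)-f^\star$ by at most $e^{-\alpha\mu/2}$. If $T\ge1$ then
$f(p_{T-1})-f^\star\ge\alpha\varepsilon^2/8$, and Eq.~\eqref{eq:PL} follows.
\end{proof}

\subsection{Consequences for SS-RO Gradient Algorithm}

\begin{thm}[SS-RO gradient descent]\label{thm:main}
In either scenario, let Assumptions~\ref{as:M} and~\ref{as:f} hold, and let
\[
h\le cd^{-2},\qquad\delta\le c,\qquad h\le\alpha\le c,\qquad
\varepsilon\ge C\delta.
\]
Let $p_i$ be the point given by Lemma~\ref{lem:components} at iteration $i$.
Then Algorithm~\ref{alg:gd} stops at an index
$T\le8(f(p_0)-f^\star)/(\alpha\varepsilon^2)$, and
\[
\|x_T-p_T\|\le CUh^{m+1},\qquad\|\grad f(p_T)\|\le2\varepsilon,\qquad
f(p_T)\le f(p_0).
\]
Each iteration makes $O(dN)$ nearest-neighbor queries and cost evaluations, and
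$O(Nd^2(D+N))$ further operations. Under the Polyak--\L ojasiewicz inequality,
Eq.~\eqref{eq:PL} holds as well.
\end{thm}

\begin{proof}
Suppose that $(z_i,E_{i-1})$ is admissible. By Lemma~\ref{lem:components} and
$h\le\alpha$,
\[
\|z_{i+1}-(p_i-\alpha G_i)\|\le CUh^{m+1}+C\alpha\delta\le C\alpha\delta.
\]
Thus $z_{i+1}$ and $\pi(z_{i+1})$ are within $C\alpha$ of $p_i$. By
Lemma~\ref{lem:geom}(b),
$\|(I-\Pi_{\pi(z_{i+1})})E_i\|\le C(\sqrt h+\alpha)\le1/4$. So $(z_{i+1},E_i)$ is
admissible, and by induction all the pairs are. Lemma~\ref{lem:components} and
Lemma~\ref{lem:geom}(c) now give
\[
\|p_{i+1}-z_{i+1}\|\le2\dist(z_{i+1},\M)\le C\alpha\delta+L\alpha^2\|G_i\|^2.
\]
Hence Eq.~\eqref{eq:inexact} holds with a constant $A$ that depends only on
$m,\tau,L$, and Theorem~\ref{thm:generic} applies.
\end{proof}

Two choices of the slack are of particular interest. With $U=h^{-\kappa}$, the
method reaches gradient norm $O(\sqrt d\,h^{m-\kappa})$ using $O(d)$ samples and
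$O(Dd^2)$ operations per iteration. With $U=2$, it reaches $O(\sqrt d\,h^m)$
using $d\cdot\mathrm{polylog}(1/h)$ samples per iteration. For fixed $\alpha$,
$\mu$ and $\Delta$, Eq.~\eqref{eq:PL} shows that the whole run then also reads
$d\cdot\mathrm{polylog}(1/h)$ samples.

\begin{rem}[The factor $d$ is necessary]\label{rem:d}
Let $\M$ be the unit sphere in $\R^{d+1}$. Suppose that a deterministic
zeroth-order method starts at $p_0$, makes at most $d-2$ evaluations, receives
the value $0$ each time, and returns $p\in\M$. Some unit vector $a$ is
orthogonal to $p_0$, $p$ and all the evaluated points. The cost
$f=\langle a,\cdot\rangle$ is consistent with the answers, and it satisfies the
Polyak--\L ojasiewicz inequality with $\mu=1$ on $\{f\le0\}$. Yet
$\|\grad f(p)\|=1$.
\end{rem}

\section{Lower Bounds}\label{sec:lower}

We now bound the stencil size from below. The bounds hold even if the manifold
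is known and is flat near the target. In this section the constants depend only
on $m$. For $m\ge2$ put
\[
\beta_m=\frac{1}{\log_2(m/(m-1))}\ge(m-1)\log2.
\]
Thus $\beta_2=1$ and $\beta_3\approx1.71$.

\begin{thm}[Necessary number of samples]\label{thm:lower}
Let $N\ge1$, $d\ge4N^2$ and $0<h\le1/2$. Let $\M$ be a closed $d$-dimensional
submanifold that coincides with $\R^d\times\{0\}$ in $B_3(0)$. There is a set
$S\subset\M$, with fill distance at most $h$ and pairwise distances at least
$2h/5$, that has the following property.

Suppose that a deterministic algorithm knows $\M$ and $S$, and evaluates $f$ at
no more than $N$ adaptively chosen points of $S$. Suppose that it returns $f(0)$
up to an error $Uh^{m+1}$, with $U\ge2$, for every $f\in C^{m+1}(\R^D)$ with
$\max_{0\le j\le m+1}\sup\|\D^jf\|\le1$. Then
\[
N\ge\log_2\Lambda-C\quad\text{if }m=1,\qquad\qquad
N\ge c\Lambda^{\beta_m}\quad\text{if }m\ge2.
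\]
For $m=1$ we have more precisely $U\ge c\,h^{-2(2+\eta)^{-N}}$, where
$\eta=(N+1)/(d-N)$.
\end{thm}

For $m=1$, Theorem~\ref{thm:stencil} with $U=\max\{2,h^{-2^{1-N}}\}$ attains
order $2-2^{1-N}$ from $N$ samples. Since $\eta\to0$ as $d\to\infty$, this is
exactly the best order that $N$ samples can guarantee in all dimensions.

\subsection{The Sample Set and the Test Functions}

We use a randomly perturbed net, in which no few samples are too close to being
linearly dependent. Let $\vol(u_1,\dots,u_k)$ be the $k$-dimensional volume of
the parallelepiped spanned by the $u_i$. Note that $\eta\le1/N$. The next lemma
is proved in Appendix~\ref{app:vol}.

\begin{lemma}[Samples in robust general position]\label{lem:vol}
There are an absolute constant $c_0\in(0,1)$ and a set $S$, with the spacing
stated in Theorem~\ref{thm:lower}, such that any $k\le N$ distinct samples
$hu_1,\dots,hu_k\in B_1(0)$ satisfy
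\begin{equation}\label{eq:vol}
\vol(u_1,\dots,u_k)\ge c_0^k\prod_{i=1}^kr_i^{-\eta},\qquad
\text{where }r_i=\max\{1,\|u_i\|\}.
\end{equation}
\end{lemma}

Run the algorithm on $f=0$, and let $hu_i$ be the distinct samples that it
reads. If $f$ has $C^{m+1}$ norm at most $1$ and vanishes at these samples, then
$f$ and $-f$ produce the same output, so $|f(0)|\le Uh^{m+1}$. By the
Hahn--Banach theorem there are weights $w_i$ such that the functional
$f\mapsto f(0)-\sum_iw_if(hu_i)$ has norm at most $Uh^{m+1}$.

Let $1\le R\le1/h$ and $0<\theta\le1$. Fix a smooth $\psi:\R\to[0,1]$ that
vanishes on $(-\infty,0]$ and equals $1$ on $[1,\infty)$, and put
\[
\chi(u)=\psi\big((1-\|u\|^2/R^2)/(1-e^{-2\theta})\big).
\]
Then $\chi=1$ for $\|u\|\le e^{-\theta}R$, $\chi=0$ for $\|u\|\ge R$, and
$\|\D^j\chi\|\le C(\theta R)^{-j}$ for $j\le m+1$. For a polynomial $P$ of
degree at most two, apply the functional to $f(x)=(P\chi)(x/h)$. Since
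$\theta Rh\le1$, this gives
\begin{equation}\label{eq:test}
\Big|P(0)-\sum_iw_iP(u_i)\chi(u_i)\Big|\le\frac{CU}{(\theta R)^{m+1}}
\big(|P(0)|+R\|\nabla P(0)\|+R^2\|\nabla^2P\|\big).
\end{equation}
We discard the nodes with $w_i=0$ or $\|u_i\|\ge1/h$, since they do not
contribute. The rest of the proof uses only Eq.~\eqref{eq:vol} and
Eq.~\eqref{eq:test}.

\subsection{Proof of Theorem~\ref{thm:lower} for $m=1$}

Order the $n\le N$ nodes so that $r_1\le\dots\le r_n$, and put $r_{n+1}=1/h$. We
apply Eq.~\eqref{eq:test} with $\theta=1$, $R=r_{k+1}$, and an affine $P$ that
equals $1$ at the origin and vanishes at $u_1,\dots,u_k$. If $r_{k+1}>1$, the sum
in Eq.~\eqref{eq:test} is zero. If $r_{k+1}=1$, the bounds on $r_{k+1}$ below are
trivial.

For $k=0$ take $P=1$. This gives $r_1^2\le CU$, which settles the case $n=0$.
For $k\ge1$ we can choose $P$ so that $1/\|\nabla P\|$ is the distance from the
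origin to the affine hull of $u_1,\dots,u_k$. With $\lambda=2/c_0$,
Eq.~\eqref{eq:vol} gives
\[
\|\nabla P\|=\frac{\vol(u_2-u_1,\dots,u_k-u_1)}{\vol(u_1,\dots,u_k)}
\le H_k:=\lambda^kr_1^\eta\prod_{i=2}^kr_i^{1+\eta}.
\]
So $r_{k+1}\le C'UH_k$ for a constant $C'\ge1$. The numbers
$Z_k=\lambda C'UH_k$ then satisfy
\[
Z_1\le(CU)^{1+\eta/2},\qquad
Z_{k+1}=\lambda r_{k+1}^{1+\eta}Z_k\le Z_k^{2+\eta}.
\]
Therefore $1/h=r_{n+1}\le Z_n\le(CU)^{(2+\eta)^N/2}$, which is the precise bound.
Since $\eta\le1/N$, the exponent is at most $2^N$. As $U\ge2$, it follows that
$\Lambda\le C2^N$.\qed

\subsection{Proof of Theorem~\ref{thm:lower} for $m\ge2$}

The $k$ most influential nodes have a second-moment matrix of rank $k$, whose
determinant is bounded below by Eq.~\eqref{eq:vol}. The remaining nodes must
nearly cancel this matrix. That takes $k$ more nodes, and they cannot be too far
away or too light. We turn this observation into a doubling inequality.

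Define the \emph{level} of node $i$ by
\[
b_i=\max\Big\{\log r_i,\ \frac{\log(1/|w_i|)}{m+1}\Big\}\ge0,
\]
and order the nodes by increasing level. Put
\[
n(t)=\#\{i:b_i\le t\},\qquad Q(t)=\sum_{b_i\le t}w_iu_iu_i^\T,\qquad
W(t)=\sum_{b_i\le t}(t-b_i).
\]
Let $\rho=(m+\eta)/(m-1)\le3$ and $\beta=1/\log_2\rho\le m$. Let
$t_*=\log(1/h)$ and $t_1=C_1\log U$, where $C_1\ge2$ is a large constant. We may
assume $t_1<t_*$, since otherwise $\Lambda\le C_1$.

\emph{Step 1: a starting level.} Suppose that $t\ge1$ and that
$n(t')\le(t')^m$ for all $t'>t$. A node with $\|u_i\|\le e^t$ and $b_i>t$ has
$|w_i|=e^{-(m+1)b_i}$. Hence
\begin{equation}\label{eq:light}
\sum_{\|u_i\|\le e^t,\ b_i>t}|w_i|\le\sum_{j\ge0}(t+j+1)^me^{-(m+1)(t+j)}
\le Ct^me^{-(m+1)t}.
\end{equation}
We claim that $n(t)\ge(t/t_1)^\beta$ for some $t\ge t_1$. If not, then
$n(t_1)=0$ and Eq.~\eqref{eq:light} holds at $t_1$. Eq.~\eqref{eq:test} with
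$P=1$, $\theta=1$ and $R=e^{t_1}$ then gives $1\le C(U+t_1^m)e^{-(m+1)t_1}$,
which is false for large $C_1$. Since $n$ is bounded and nondecreasing, there is
a largest such $t$. Call it $t_0$. Then $n(t)\le t^m$, and Eq.~\eqref{eq:light}
holds, for all $t>t_0$.

\emph{Step 2: small second moments.} We claim that if $t_0<t\le t_*-1$, then
some $s\in[t,t+1]$ satisfies
\begin{equation}\label{eq:good}
\|Q(s)\|\le CUs^{m(m+1)}e^{-(m-1)s}.
\end{equation}
Divide $(t,t+1]$ into $n(t+1)+1$ equal intervals. One of them, $(s,s+\theta]$,
contains no level, and $1/\theta\le Ct^m$. Apply Eq.~\eqref{eq:test} with
$R=e^{s+\theta}$ and $P(u)=\langle v,u\rangle^2$, where $v$ is a unit vector. The
nodes with $b_i\le s$ have $\chi(u_i)=1$, so they contribute $v^\T Q(s)v$. All
other nodes have $b_i>s+\theta$, and by Eq.~\eqref{eq:light} they contribute at
most $Ct^mR^{1-m}$. This proves Eq.~\eqref{eq:good}.

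\emph{Step 3: doubling.} For a large constant $C_2$, put
$t^+=\rho t+C_2\sqrt{t_1t}$. We claim that
\begin{equation}\label{eq:double}
W(t^+)\ge2\rho\,W(t)\qquad\text{if }t>t_0\text{ and }t^+\le t_*.
\end{equation}
Take $s\in[t,t+1]$ from Step 2, and let $k=n(s)$. Put
$\bar b_i=\min\{b_i,t^+\}$, with $\bar b_i=t^+$ when $i$ exceeds the number of
nodes. We first show that the singular values of $Q(s)$, in decreasing order,
satisfy
\begin{equation}\label{eq:sv}
\sigma_j(Q(s))\le Ae^{-(m-1)\bar b_{k+j}}\quad(1\le j\le k),\qquad
A=CU(t^+)^{m(m+1)}.
\end{equation}
If $\bar b_{k+j}\le s+2$, this follows from Eq.~\eqref{eq:good}. Otherwise Step 2
provides $s'\in[\bar b_{k+j}-2,\bar b_{k+j}-1]$ that satisfies
Eq.~\eqref{eq:good}. Then $s'>s$ and $n(s')\le k+j-1$, so $Q(s')-Q(s)$ has rank
less than $j$. Hence $\sigma_j(Q(s))\le\|Q(s')\|$, and Eq.~\eqref{eq:sv} follows.

On the other hand, Eq.~\eqref{eq:vol} and the definition of the levels give
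\[
\prod_{j=1}^k\sigma_j(Q(s))=\vol(u_1,\dots,u_k)^2\prod_{i=1}^k|w_i|
\ge c_0^{2k}\exp\Big(-(m+1+2\eta)\sum_{i=1}^kb_i\Big).
\]
Compare this with Eq.~\eqref{eq:sv} and take logarithms. Since
$1+\frac{m+1+2\eta}{m-1}=2\rho$, we get
\[
\sum_{i=1}^{2k}\bar b_i\le2\rho\sum_{i=1}^kb_i+k\log(A/c_0^2).
\]
Consequently,
\[
W(t^+)\ge\sum_{i=1}^{2k}(t^+-\bar b_i)
\ge2\rho\,W(s)+k\big(2t^+-2\rho s-\log(A/c_0^2)\big).
\]
Each of $1$, $\log U$ and $\log t$ is at most $\sqrt{t_1t}$, and
$t^+\le(3+C_2)t$. So the last bracket is at least
$(2C_2-C\log(3+C_2))\sqrt{t_1t}$, which is nonnegative for large $C_2$. Since
$W(s)\ge W(t)$, Eq.~\eqref{eq:double} follows.

\emph{Step 4: iteration.} Let $T_0=2t_0$ and $T_{j+1}=T_j^+$. Then
$T_j\ge\rho^jt_1$, so $T_{j+1}\le\rho T_j(1+C_2\rho^{-j/2})$. Since
$\rho\ge m/(m-1)$, this gives $T_j\le C\rho^jt_0$. Let $\ell\ge0$ be the first
index with $T_{\ell+1}>t_*$. We have $W(T_0)\ge t_0n(t_0)$, so
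Eq.~\eqref{eq:double} yields
\[
NT_\ell\ge W(T_\ell)\ge(2\rho)^\ell\,t_0\,(t_0/t_1)^\beta.
\]
Using $\rho^\beta=2$, we conclude that
\[
N\ge c(\rho^\ell t_0/t_1)^\beta\ge c(T_{\ell+1}/t_1)^\beta\ge c\Lambda^\beta.
\]
Finally, $1/\beta=1/\beta_m+\log_2(1+\eta/m)\le1/\beta_m+1/N$, and
$N^{1/N}\le2$. Hence $\Lambda\le CN^{1/\beta_m}$.\qed

\section{Conclusions}

The $\binom{m+d}{d}$ samples used by MMLS-RO are the price of polynomial
exactness, and high-order accuracy can be had without it. A point evaluation
needs a number of samples that is independent of the dimension, and a gradient
step needs $O(d)$ such evaluations.

Several questions remain. For $m\ge3$ the optimal exponent lies between
$\beta_m$ and $\gamma_m$, and we do not know its value. Our lower bounds treat
the factors $d$ and $N$ separately and concern deterministic algorithms, so they
do not show that the product $dN$ is optimal for a gradient. Finally, our
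constants are not optimized and grow quickly with $m$, and we report no
experiments. The dimension at which sparse stencils overtake least squares in
practice remains to be measured.

\begin{thebibliography}{99}\small
\bibitem{AL} E. Aamari and C. Levrard, \emph{Nonasymptotic rates for manifold,
tangent space and curvature estimation}, Ann. Statist. 47 (2019).
\bibitem{BAC} N. Boumal, P.-A. Absil, and C. Cartis, \emph{Global rates of
convergence for nonconvex optimization on manifolds}, IMA J. Numer. Anal. 39
(2019).
\bibitem{DSmin} O. Davydov and R. Schaback, \emph{Minimal numerical
differentiation formulas}, Numer. Math. 140 (2018).
\bibitem{DSopt} O. Davydov and R. Schaback, \emph{Optimal stencils in Sobolev
spaces}, IMA J. Numer. Anal. 39 (2019); arXiv:1611.04750.
\bibitem{DN} C. M. Dawson and M. A. Nielsen, \emph{The Solovay--Kitaev
algorithm}, Quantum Inf. Comput. 6 (2006).
\bibitem{Federer} H. Federer, \emph{Curvature measures}, Trans. Amer. Math. Soc.
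93 (1959).
\bibitem{Fef} C. Fefferman, \emph{Interpolation and extrapolation of smooth
functions by linear operators}, Rev. Mat. Iberoam. 21 (2005).
\bibitem{Froese} B. D. Froese, \emph{Meshfree finite difference approximations
for functions of the eigenvalues of the Hessian}, Numer. Math. 138 (2018).
\bibitem{HKT} A. Hauptmann, Y. Korolev, and M. Thorpe, \emph{Gradient descent on
point clouds and applications in learned operator correction},
arXiv:2608.06267 (2026).
\bibitem{KSSHD} A. Kharitenko, Z. Shen, R. De Santi, N. He, and F. D\"orfler,
\emph{Landing with the score: Riemannian optimization through denoising},
preprint (2025).
\bibitem{MM} I. McPherson and M. Maggioni, \emph{Computing Fr\'echet means on
unknown submanifolds of Riemannian manifolds}, arXiv:2610.22592 (2026).
\bibitem{MLVW} V. Mirrokni, R. Paes Leme, A. Vladu, and S. C. Wong, \emph{Tight
bounds for approximate Carath\'eodory and beyond}, Proc. ICML (2017).
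\bibitem{NW} E. Novak and H. Wo\'zniakowski, \emph{Tractability of Multivariate
Problems, Volume I: Linear Information}, EMS, 2008.
\bibitem{SAS} B. Shustin, H. Avron, and B. Sober, \emph{Manifold free Riemannian
optimization}, arXiv:2209.03269 (2022).
\bibitem{SAL} B. Sober, Y. Aizenbud, and D. Levin, \emph{Approximation of
functions over manifolds: a moving least-squares approach}, J. Comput. Appl.
Math. 383 (2021).
\bibitem{SL} B. Sober and D. Levin, \emph{Manifold approximation by moving
least-squares projection (MMLS)}, Constr. Approx. 52 (2020).
\bibitem{TMG} T. Taminiau, E. Massart, and G. N. Grapiglia, \emph{Riemannian
optimization with finite-difference gradient approximations}, arXiv:2601.08751
(2026).
\bibitem{Wendland} H. Wendland, \emph{Scattered Data Approximation}, Cambridge
University Press, 2005.
\end{thebibliography}

\appendix
\section{Missing Proofs}

\subsection{Proof of Theorem~\ref{thm:stencil} for $m=2$}\label{app:two}

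Algorithm~\ref{alg:eval} would give the exponent $\gamma_2\approx1.51$. To reach
the exponent $1$, we pool the first-order errors of all nodes into one vector.

Let $F$ be scalar with $|F|\le1$. Replacing $U$ by $\min\{U,1/h\}$ does not
change $\Lambda$, so assume $U\le1/h$. Let $y_0=\loc(y)$, $G(u)=F(y_0+hu)$ and
$u_*=(y-y_0)/h$. In the variable $u$ the locator has accuracy $1$. Also
$\|u_*\|\le1$ and $\|\D^jG\|\le h^j$ for $j=1,2,3$.

We maintain an estimate $\widehat G$, a vector $b$ and a symmetric matrix $Q$.
Initially they are $G(0)$, $u_*$ and $u_*u_*^\T$. To \emph{spend} a weight $w$ at
a node $u$ means to add $w(G(u)-G(0))$ to $\widehat G$, and to subtract $wu$ from
$b$ and $wuu^\T$ from $Q$. By Taylor's theorem at $0$, at all times
\begin{equation}\label{eq:ledger}
|G(u_*)-\widehat G|\le h\|b\|+h^2\|Q\|_*
+h^3\Big(1+\sum_{\text{spent}}|w|\,\|u\|^3\Big).
\end{equation}

\emph{One round.} A round at scale $K\ge1$ starts with
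\begin{equation}\label{eq:inv}
\|Q\|_*\le q,\qquad\|b\|\le q/K,\qquad\operatorname{rank}Q\le n.
\end{equation}
It makes one quadratic move and then two linear moves.

In the quadratic move, write $Q=\sum_i\lambda_iv_iv_i^\T$ with at most $n$
orthonormal vectors $v_i$. Spend $\lambda_i/K^2$ at $\loc(Kv_i)=Kv_i+\xi_i$,
where $\|\xi_i\|\le1$. The new matrix is
\[
-K^{-2}\sum_i\lambda_i\big(Kv_i\xi_i^\T+K\xi_iv_i^\T+\xi_i\xi_i^\T\big).
\]
It has rank at most $2n$ and nuclear norm at most $3q/K$. The new vector has norm
at most $3q/K$.

In a linear move, write $b=\|b\|v$ with $\|v\|=1$. Spend $\pm\|b\|/(2K)$ at the
two nodes $\loc(\pm Kv)=\pm Kv+\xi_\pm$. The new vector has norm at most
$\|b\|/K$. In the matrix, the two terms $K^2vv^\T$ cancel. So $Q$ changes by a
matrix of nuclear norm at most $3\|b\|$, whose range lies in the span of
$v,\xi_+,\xi_-$.

The round therefore ends with
\[
\|Q\|_*\le21q/K,\qquad\|b\|\le3q/K^3,\qquad\operatorname{rank}Q\le2n+6.
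\]
It makes at most $n+4$ calls. It spends total absolute weight at most $7q/K^2$,
at nodes of norm at most $2K$. So it adds at most $56qK$ to the sum in
Eq.~\eqref{eq:ledger}.

\emph{The schedule.} Run the rounds $\ell=0,\dots,\ell_*$, where
$\ell_*=\lceil\log_2\Lambda\rceil$, with
\[
K_\ell=42\min\{U^{2^{\ell-1}},h^{-1/2}\},\qquad q_0=K_0,\qquad
q_{\ell+1}=21q_\ell/K_\ell,\qquad n_\ell=7\cdot2^\ell-6.
\]
Eq.~\eqref{eq:inv} holds initially. Since $K_{\ell+1}\le K_\ell^2/42$, it holds
before every round, and $q_\ell K_\ell\le2^{-\ell}K_0^2=2^{-\ell}\,42^2U$. Thus
the sum in Eq.~\eqref{eq:ledger} is $O(U)$. The last round has
$K=42h^{-1/2}$, so it leaves $\|Q\|_*\le21Uh$ and $\|b\|\le Uh^2$. By
Eq.~\eqref{eq:ledger}, the error is $O(Uh^3)$.

The number of calls is at most
$1+\sum_\ell(n_\ell+4)\le14\cdot2^{\ell_*}\le28\Lambda$. In the original variable
all targets are within $43\sqrt h$ of $y$. The total absolute weight spent is at
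most $\sum_\ell7\cdot2^{-\ell}/K_0\le1/3$, so $\sum_i|w_i|\le5/3$. If $Q$ is kept
in factored form, round $\ell$ takes $O(dn_\ell^2)$ operations, with the usual
cubic cost for a symmetric eigendecomposition. The total is $O(dN^2)$.\qed

\subsection{Proof of Lemma~\ref{lem:vol}}\label{app:vol}

Take a maximal subset of $\M$ with pairwise distances at least $4h/5$. Move each
of its points in $B_2(0)$ by an independent vector, uniform in the ball of radius
$h/5$ in $\R^d$. The resulting set $S$ has the required spacing, and every sample
in $B_1(0)$ is one of the moved points. After scaling by $1/h$, the moved points
are uniform in disjoint balls of radius $1/5$. Their densities therefore sum to
at most $5^d/\omega_d$, where $\omega_j$ is the volume of the unit ball of
$\R^j$.

Let $H\subset\R^d$ be a subspace of dimension $j\le N-1$. The product of the unit
balls of $H$ and $H^\perp$ lies in the ball of radius $\sqrt2$, so
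$\omega_j\omega_{d-j}\le2^{d/2}\omega_d$. Hence
\[
\int_{\|u\|\le R}\dist(u,H)^{N-d}\,du
\le\omega_jR^j\,(d-j)\,\omega_{d-j}\int_0^Rt^{N-j-1}dt
\le d\,2^{d/2}\omega_dR^N.
\]
Summing over the unit ball and the dyadic shells around it gives
\[
\frac{5^d}{\omega_d}\int_{\R^d}\dist(u,H)^{N-d}\max\{1,\|u\|\}^{-N-1}du
\le\Gamma:=5^dd\,2^{d/2}\,2^{N+2}.
\]
For $k\le N$, let $\Sigma_k$ be the sum, over all ordered $k$-tuples of distinct
moved points, of
\[
\Big(\vol(u_1,\dots,u_k)\prod_{i=1}^kr_i^\eta\Big)^{N-d}
=\prod_{i=1}^k\dist\big(u_i,\operatorname{span}(u_1,\dots,u_{i-1})\big)^{N-d}
\,r_i^{-N-1}.
\]
Using independence and integrating in the order $u_k,\dots,u_1$, we get
$\mathbb E\,\Sigma_k\le\Gamma^k$. By Markov's inequality, with probability at
least $1-\sum_{k\ge1}3^{-k}=1/2$ we have $\Sigma_k\le(3\Gamma)^k$ for all
$k\le N$. Since $d-N\ge d/2$, we have $3\Gamma\le c_0^{N-d}$ for an absolute
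constant $c_0\in(0,1)$. Each term of $\Sigma_k$ is then at most $c_0^{k(N-d)}$,
which is Eq.~\eqref{eq:vol}.\qed

\section{Background Materials and Additional Claims}

\subsection{Proof of Lemma~\ref{lem:geom}}\label{app:geom}

Part (a) is Federer's inequality for sets of reach at least $\tau$
\cite[Theorem 4.18]{Federer}.

For (b) and (c), let $E$ be a frame that spans $T_p\M$, and let $\varphi$ be the
associated parametrization. Then $\varphi(0)=p$ and $\D\varphi(0)=E$, so Taylor's
theorem gives (c). Part (b) is trivial if $\|p-p'\|\ge\tau$. Otherwise
$p'=\varphi(u)$ with $\|u\|\le\|p-p'\|$. The two tangent spaces have the same
dimension, so
\[
\|\Pi_p-\Pi_{p'}\|=\|(I-\Pi_{p'})E\|\le\|E-\D\varphi(u)\|\le L\|u\|.
\]

For (d), let $p=\pi(z)$ and $x\in\M$. By (a),
$2|\langle z-p,x-p\rangle|\le\frac12\|x-p\|^2$. Therefore
\[
\tfrac12\|x-p\|^2\le\|z-x\|^2-\|z-p\|^2\le\tfrac32\|x-p\|^2.
\]
Apply the left inequality to $\nn(z)$ and the right one to a sample within $h$ of
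$p$.\qed

\subsection{The Bound $\gamma_m\le3m+2$}\label{app:gamma}

Put $p_j=1/(j(j+1))$ and $\nu=1/(3m+3)$. Summation by parts and the inequality
$\log\frac{j+1}{j-1}\le\frac{2j}{j^2-1}$ give
\[
\sum_{j\ge1}p_j\log\frac1{p_j}=\log2+\sum_{j\ge2}\frac1j\log\frac{j+1}{j-1}
\le\log2+\frac32<\frac94.
\]
For $j\le m$ we have $1/p_j\le2^{m+1}$, so $p_j^{-\nu}\le2^{1/3}<4/3$. Since
$e^x\le1+xe^x$,
\[
\sum_{j=1}^mp_j^{1-\nu}\le\frac m{m+1}+\frac43\cdot\frac94\,\nu=1.
\]
Hence $s_m\le1-\nu$, that is, $\gamma_m\le3m+2$.\qed

\end{document}
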